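# A Simple Proof That Cross-Validation Smooths Out Independent Irrelevant Covariates in Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the theorem of Li and Racine on cross-validated smoothing parameters in varying coefficient models with qualitative and quantitative covariates. The theorem says that the parameters of the relevant covariates are asymptotically optimal, while those of the irrelevant covariates tend to their upper limits. As in the original, the data are i.i.d., the irrelevant covariates are independent of the other variables, at least one continuous covariate is relevant, and smoothness, identification and uniqueness conditions hold. The original leaves the tails and nonsingularity of the design unspecified. We assume a nonsingular design, regressors with moments of all orders, and a response with finite variance. Given the covariates, the criterion is a quadratic polynomial in the errors, and one moment inequality controls all of its fluctuations. No U-statistic decomposition is needed, and the argument covers the whole of the original bandwidth range.

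**Keywords:** Categorical covariates, cross-validation, irrelevant covariates, quadratic forms.

## 1 Introduction

The discrete kernels of Aitchison & Aitken (1976) allow qualitative and quantitative covariates to be smoothed together. When the smoothing parameters are chosen by cross-validation, irrelevant covariates are removed automatically. Hall, Racine & Li (2004) showed this for conditional densities, and Hall, Li & Racine (2007) for regression. Li & Racine (2007, Theorem 3.1), henceforth LR, extended the result to varying coefficient models. A journal version appeared as Li & Racine (2010). Our equation references and detailed comparisons concern the 2007 draft only.

The established method expands the criterion into multiple sums. LR replace a random inverse matrix by its limit, using uniform convergence rates, and then treat U-statistics of orders two and three one at a time. Selk (2023) derives a comparable expansion for functional covariates. Conn & Li (2019) instead prove an oracle inequality for $K$-fold cross-validation with bounded responses. It yields a rate for the risk but does not give the limits of the smoothing parameters.

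We leave the inverse matrix in place and condition on the covariates. The conditional mean of the criterion is then an explicit function of ordinary kernel sums. The remainder is one centered quadratic polynomial in the errors, and it is small because the kernel weights have bounded row and column sums. A law of large numbers excludes bandwidths that oversmooth a relevant covariate.

The tools are classical. Applying Whittle's (1960) inequality to cross-validation of linear smoothers is due to K.-C. Li (1987) and, for heteroskedastic errors, Andrews (1991). These are the closest precedents for our method. The column-sum bound and its use for truncation come from the consistency theory of Stone (1977), Devroye & Wagner (1980) and Spiegelman & Sacks (1980). Reduction to a grid by Hölder continuity follows Härdle & Marron (1985), and counting isolated points is standard for random geometric graphs (Penrose 2003). The variance-ratio argument for irrelevant covariates is that of Hall, Li & Racine (2007) and LR. The link between uniqueness of the optimum and positivity of the bias is studied by Li & Zhou (2005). Our contribution is to combine these into a short, complete proof.

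Section 2 defines the estimator, Section 3 states the assumptions and the theorem, and Section 4 summarizes. The proof is in the appendix.

## 2 Kernel Estimation and Cross-Validation

Let $Z_i=(Z_i^c,Z_i^d)$ have $q$ continuous and $r$ discrete components. Each discrete component is nonconstant and takes finitely many values. The first $q_1\ge1$ continuous and the first $r_1\ge0$ discrete components form the relevant part $\bar Z_i$, and the others form $\tilde Z_i$. The model is

$$Y_i=X_i'\beta(\bar Z_i)+u_i,\qquad E(u_i\mid X_i,Z_i)=0, \tag{1}$$

where $X_i\in\mathbb R^p$ and

$$\tilde Z\ \text{ is independent of }\ (Y,X,\bar Z). \tag{2}$$

For $\gamma=(h,\lambda)\in(0,\infty)^q\times[0,1]^r$, with $0^0=1$, put

$$K(z,v)=\prod_{s=1}^q w\Big(\frac{v_s^c-z_s^c}{h_s}\Big)\prod_{s=1}^r\lambda_s^{\mathbf 1(v_s^d\ne z_s^d)},\qquad K_{ij}=K(Z_i,Z_j).$$

The usual factor $(h_1\cdots h_q)^{-1}$ is omitted because it cancels. We split $\gamma=(\bar\gamma,\tilde\gamma)$ and $K=\bar K\tilde K$ into relevant and irrelevant parts. The leave-one-out estimator is

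$$\hat\beta_{-i}=A_i^{-1}\sum_{j\ne i}K_{ij}X_jY_j,\qquad A_i=\sum_{j\ne i}K_{ij}X_jX_j'. \tag{3}$$

For a weight function $0\le M\le1$, with $M_i=M(Z_i)$, the criterion and its centered version are

$$CV(\gamma)=\frac1n\sum_iM_i(Y_i-X_i'\hat\beta_{-i})^2,\qquad CV_0(\gamma)=CV(\gamma)-\frac1n\sum_iM_iu_i^2. \tag{4}$$

They have the same minimizers. If $A_i$ is singular for some $i$ with $M_i>0$, the estimator is undefined and we set $CV(\gamma)=\infty$.

## 3 Asymptotic Analysis with Irrelevant Covariates

Let $\bar f$ and $\tilde f$ be the densities of $\bar Z$ and $\tilde Z$. Integrals include summation over discrete coordinates. Define

$$m(\bar z)=\bar f(\bar z)E(XX'\mid\bar Z=\bar z),\qquad \Omega(\bar z)=\bar f(\bar z)E(u^2XX'\mid\bar Z=\bar z).$$

We assume that

> The data are i.i.d., $u$ and $X$ have moments of all orders, and $EY^2<\infty$. The weight $M$ is continuous with compact support $\mathcal M$. On a neighborhood of $\mathcal M$, $\bar f$ and $\tilde f$ are bounded away from zero and $m$ is positive definite. For every $\bar z^d$, and $\bar z^c$ in a neighborhood of the projection of $\mathcal M$, $\beta$ is $C^2$, $m$ is $C^1$, and $\bar f$ and $\Omega$ are continuous. (5)

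Fix $0<\epsilon<1/(q+4)$ and $c_0>1/(q_1+4)$, and let $H=\prod_{s\le q_1}h_s\prod_{s>q_1}\min(h_s,1)$. For the kernel and the bandwidths we assume that

> $w$ is a symmetric density with compact support, is Hölder continuous of order $\alpha\in(0,1]$, and satisfies $w(x)<w(0)$ for $x\ne0$. The search set $\Gamma_n$ consists of all $\gamma$ with $n^{\epsilon-1}\le H\le n^{-\epsilon}$ and $n^{-c_0}<h_s<n^{c_0}$ for every $s$. (6)

The population version of (3) is $\mu(\bar z)=E[\bar K(\bar z,\bar Z)XX']^{-1}E[\bar K(\bar z,\bar Z)XY]$. As usual, $h_s=0$ means that coordinate $s$ is not smoothed. The identification condition is

$$\Delta(\bar\gamma):=E\big[M(Z)\{X'(\mu(\bar Z)-\beta(\bar Z))\}^2\big]>0\quad\text{for all nonzero }\bar\gamma\in[0,\infty)^{q_1}\times[0,1]^{r_1}. \tag{7}$$

We next describe the leading term of $CV_0$. Write $t=(h_1^2,\dots,h_{q_1}^2,\lambda_1,\dots,\lambda_{r_1})'$, $\kappa=\int w^2$ and $\kappa_2=\int x^2w(x)\,dx$. Let $B(\bar z)$ be the matrix with columns

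$$\kappa_2\big(m_s\beta_s+\tfrac12m\beta_{ss}\big)(\bar z)\quad(s\le q_1),\qquad \sum_{v\sim_s\bar z}m(v)\{\beta(v)-\beta(\bar z)\}\quad(s\le r_1).$$

Here subscripts on $m$ and $\beta$ denote derivatives in $z_s^c$, and $v\sim_s\bar z$ means that $v$ and $\bar z$ differ in the $s$th discrete coordinate only. Put $\nu_l(\tilde z)=E\tilde K(\tilde z,\tilde Z)^l$ and $R=\nu_2/\nu_1^2$, and define

$$Q(t)=\int(Bt)'m^{-1}(Bt)\,M\tilde f\,dz,\qquad V(\tilde\gamma)=\kappa^{q_1}\int\operatorname{tr}(m^{-1}\Omega)\,R\,M\tilde f\,dz.$$

The leading term is squared bias plus variance,

$$L(\gamma)=Q(t)+\frac{V(\tilde\gamma)}{nh_1\cdots h_{q_1}}. \tag{8}$$

The irrelevant smoothing parameters enter only through $R\ge1$. Let $V_0$ be the value of $V$ with $R$ replaced by 1. Put $h_s=a_sn^{-1/(q_1+4)}$ and $\lambda_s=b_sn^{-2/(q_1+4)}$ for the relevant components, and let $\rho_n=n^{-4/(q_1+4)}$. Then

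$$\frac{L(\gamma)}{\rho_n}=\chi(a,b)+\frac{V(\tilde\gamma)-V_0}{a_1\cdots a_{q_1}},\qquad \chi(a,b)=Q(a_1^2,\dots,a_{q_1}^2,b)+\frac{V_0}{a_1\cdots a_{q_1}}. \tag{9}$$

Our last assumption is that

$$\chi\text{ has a unique minimizer }(a^0,b^0)\text{ on }(0,\infty)^{q_1}\times[0,\infty)^{r_1}. \tag{10}$$

**Theorem 3.1.** *Assume (1), (2), (5), (6), (7) and (10). Let $\hat\gamma=(\hat h,\hat\lambda)$ minimize $CV$ over $\Gamma_n$, exactly or up to $o_p(\rho_n)$. Then, in probability,*

$$\begin{aligned}
n^{1/(q_1+4)}\hat h_s&\to a_s^0\quad(s\le q_1),&\qquad \hat h_s&\to\infty\quad(s>q_1),\\
n^{2/(q_1+4)}\hat\lambda_s&\to b_s^0\quad(s\le r_1),&\qquad \hat\lambda_s&\to1\quad(s>r_1),
\end{aligned}$$

*and $n^{4/(q_1+4)}CV_0(\hat\gamma)\to\inf\chi$.*

This is LR's Theorem 3.1, with (5), (6), (7) and (10) corresponding to their (11), (13), (15) and (23). The wording differs in four respects.

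1. LR print the last limit with $CV$. It holds only for $CV_0$, the quantity analyzed in their appendix, because $CV(\hat\gamma)\to E(Mu^2)>0$.
2. Their displays for the leading term disagree about density factors, so we derive the constants. Our $Q$ is their (A.9) with the omitted $\kappa_2$ restored.
3. They invert and differentiate $m$ and use $M$ to trim the boundary, which (5) makes explicit. They state no tail condition on $X$ or $Y$, although their (14) and (A.11) need one. When $X$ and $\beta$ are bounded and differentiation under the integral is allowed, our moment and smoothness conditions follow from theirs.
4. They leave $c_0$ unspecified. We take it large enough for $\Gamma_n$ to contain the claimed optimum.

We do not treat their Theorem 3.2 on asymptotic normality, whose statement is unfinished in the draft.

## 4 Summary

Conditioning on the covariates reduces the expansion of the cross-validation criterion to four kernel sums and one quadratic polynomial. Lemma A.1 below, together with a short covering argument, does the work of LR's Lemmas A.1–A.5. The other two lemmas establish consistency and locate the minimum. They also cover relevant bandwidths that diverge and windows that are nearly empty, both of which (6) permits.

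## A Proof of Theorem 3.1

### A.1 Preliminaries

We first collect the notation.

1. Positive constants $c,C$ may change from line to line and do not depend on $n$, $i$ or $\gamma$. We take $n$ large. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The support of $w$ lies in $[-\omega,\omega]$.

2. $\mathcal F$ is the $\sigma$-field generated by all the $(X_i,Z_i)$. We write $\beta_i=\beta(\bar Z_i)$ and $\sigma_i^2=E(u_i^2\mid X_i,Z_i)$.

3. $D_i=\sum_{j=1}^nK_{ij}$, including $j=i$, and $\pi_{ij}=K_{ij}/D_i$.

4. $d(\gamma,\gamma^*)$ is the largest of the numbers $|\log(h_s/h_s^*)|$ and $|\lambda_s-\lambda_s^*|$. Nets are taken in this metric.

5. $\bar H=\prod_{s\le q_1}\min(h_s,1)$, $\tilde H=\prod_{s>q_1}\min(h_s,1)$ and $N=n\bar H\tilde H$. For $z\in\mathcal M$, integrating only over $v^d=z^d$ and $|v_s^c-z_s^c|\le c\min(h_s,1)$ gives
$$E\bar K(\bar z,\bar Z)\ge c\bar H,\qquad E[\bar K(\bar z,\bar Z)XX']\ge c\bar HI,\qquad \nu_1(\tilde z)\ge c\tilde H. \tag{A.1}$$

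We use three standard inequalities. In the first two, $\xi=(\xi_1,\dots,\xi_n)'$ has independent centered entries and $k\ge2$.

- *Rosenthal (1970).* $E|\sum\xi_j|^k\le C_k\{(\sum E\xi_j^2)^{k/2}+\sum E|\xi_j|^k\}$.
- *Whittle (1960).* If $\Psi=e'\xi+\xi'P\xi$ for a fixed vector $e$ and matrix $P$, then $E|\Psi-E\Psi|^k\le C_k(|e|+\|P\|_F)^k(1+\max_jE|\xi_j|^{2k})$.
- *Efron & Stein (1981).* If a symmetric function of $n$ i.i.d. variables changes by at most $C$ when one variable is changed, its variance is at most $nC^2/2$.

Put $\tau=n^{\epsilon/20}$. Each of the next two bounds fails with probability $O(n^{-l})$ for every $l$, so polynomially many instances of them hold simultaneously with probability tending to one.

First, let $(\xi_j,\Phi_j,\psi_j)$ be i.i.d. with $|\xi_j|\le\Phi_j\psi_j$ and $0\le\psi_j\le1$, where $\Phi_j$ has a fixed law with all moments finite. Then

$$\Big|\sum_j(\xi_j-E\xi_j)\Big|\le\tau\{1+(nE\psi_1^2)^{1/2}\}. \tag{A.2}$$

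Indeed, splitting at $\Phi_1^2=\tau$ gives $nE\xi_1^2\le\tau nE\psi_1^2+O(1)$, and $nE|\xi_1|^k=O(n)=O(\tau^{k/2})$ for large $k$. By Rosenthal's and Markov's inequalities, (A.2) fails with probability $O(\tau^{-k/2})$.

Second, let $\Psi=e'u+u'Pu$, where $u=(u_1,\dots,u_n)'$ and $e,P$ are $\mathcal F$-measurable. Then

$$|\Psi-E(\Psi\mid\mathcal F)|\le\tau(|e|+\|P\|_F). \tag{A.3}$$

Indeed, the $u_j$ are independent and centered given $\mathcal F$, and $E\max_jE(|u_j|^{2k}\mid\mathcal F)=O(n)$. By Whittle's and Markov's inequalities, applied conditionally, (A.3) fails with probability $O(n\tau^{-k})$.

**Proof of Theorem 3.1.** Let $\gamma^0$ have relevant components given by $(a^0,b^0)$ and irrelevant components $h_s=n^{c_0/2}$, $\lambda_s=1$. Then $\gamma^0\in\Gamma_n$. By (9) and Lemma A.3, $L(\gamma^0)/\rho_n\to\inf\chi$. Lemma A.1, applied to the single point $\gamma^0$, therefore gives

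$$CV_0(\hat\gamma)\le\rho_n\{\inf\chi+o_p(1)\}. \tag{A.4}$$

In particular $CV(\hat\gamma)\le E(Mu^2)+o_p(1)$, so $t(\hat\gamma)\to0$ in probability by Lemma A.2. Choose $\eta_n\to0$ with $\Pr(|t(\hat\gamma)|\le\eta_n)\to1$.

The set $\{\gamma\in\Gamma_n:|t|\le\eta_n\}$ contains an $n^{-10/\alpha}$-net of polynomial size. Let $\check\gamma$ be the net point nearest to $\hat\gamma$. By Lemma A.1,

$$CV_0(\hat\gamma)=L(\check\gamma)\{1+o_p(1)\}+O_p(1/n).$$

Since $L/\rho_n\ge\inf\chi$ by (9), comparison with (A.4) shows that both $CV_0(\hat\gamma)/\rho_n$ and $L(\check\gamma)/\rho_n$ tend to $\inf\chi$ in probability. Hence, at $\check\gamma$, the first term in (9) tends to $\inf\chi$ and the second tends to zero.

By Lemma A.3(i), the continuous function $\chi$ has compact sublevel sets. Thus (10) gives $(\check a,\check b)\to(a^0,b^0)$. It follows that $V\to V_0$ at $\check\gamma$, and Lemma A.3(ii) gives the limits of the irrelevant components. All these limits carry over to $\hat\gamma$, because $d(\hat\gamma,\check\gamma)\le n^{-10}$ with probability tending to one. □

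**Lemma A.1.** *Let $\eta_n\to0$, and let $\mathcal G_n\subset\{\gamma\in\Gamma_n:|t|\le\eta_n\}$ be a nonrandom set of at most $n^C$ points. Then $\max_{\mathcal G_n}|CV_0/L-1|\to0$ in probability. Moreover, with probability tending to one, $|CV(\gamma^*)-CV(\gamma)|\le C/n$ whenever $\gamma\in\mathcal G_n$ and $d(\gamma,\gamma^*)\le n^{-10/\alpha}$.*

*Proof.* On $\mathcal G_n$ we have $\bar H=h_1\cdots h_{q_1}$ and $N=nH\in[n^\epsilon,n^{1-\epsilon}]$. Put $\Lambda=|t|^2+1/N$. Then $n\Lambda\ge n^\epsilon$, and $L\ge c\Lambda$ by Lemma A.3(i). For the first assertion it suffices to show that $CV_0=L+o_p(\Lambda)$ uniformly.

*Four kernel sums.* For $i$ with $M_i>0$, let $n_i=n\bar H\nu_1(\tilde Z_i)$. By (A.1), $n_i\ge cN$. Since $\nu_2\le C\nu_1$, we also have $R(\tilde Z_i)/(n\bar H)\le C/n_i\le C\Lambda$. We claim that there is an event $\mathcal E\in\mathcal F$, with probability tending to one, on which $\max_j|X_j|\le\tau$ and

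$$\begin{aligned}
D_i&=n_i\{\bar f+o(1)\},\\
A_i&=n_i\{m+o(1)\},\\
G_i:=\sum_{j\ne i}K_{ij}X_jX_j'(\beta_j-\beta_i)&=n_i\{Bt+o(\Lambda^{1/2})\},\\
J_i:=\sum_{j\ne i}K_{ij}^2\sigma_j^2X_jX_j'&=n_i^2\{\kappa^{q_1}\Omega R/(n\bar H)+o(\Lambda)\}.
\end{aligned} \tag{A.5}$$

The functions on the right are evaluated at $Z_i$, and the errors are uniform in $i$ and $\gamma$.

Given $Z_i$, the terms with $j\ne i$ are i.i.d. By (2) and a change of variables, the conditional means of the four sums have the stated forms. For $G_i$ this uses

$$\bar H^{-1}\int\bar K(\bar z,v)m(v)\{\beta(v)-\beta(\bar z)\}\,dv=B(\bar z)t+o(|t|).$$

In this integral, points with $v^d=\bar z^d$ give the first $q_1$ columns of $B$, by Taylor's formula and the symmetry of $w$. Points with one discrete mismatch give the other columns, and the remaining points contribute $O(|t|^2)$.

Now apply (A.2) entrywise. For $D_i$, $A_i$ and $J_i$, take $\psi_j=cK_{ij}$. Then $nE(\psi_j^2\mid Z_i)\le Cn_i$, so the deviations from the means are $O(\tau n_i^{1/2})$. This is both $o(n_i)$ and $o(n_i^2\Lambda)$.

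For $G_i$, take $\psi_j=cK_{ij}|\beta_j-\beta_i|$. When $K_{ij}>0$, either $|\beta_j-\beta_i|^2\le C|t|$ or $K_{ij}$ contains a factor $\lambda_s\le|t|$. Hence $nE(\psi_j^2\mid Z_i)\le Cn_i|t|$, and the deviation divided by $n_i$ is at most

$$C\tau\{N^{-1}+(|t|/N)^{1/2}\}\le C\tau N^{-1/4}\Lambda^{1/2}=o(\Lambda^{1/2}).$$

The bound on $\max_j|X_j|$ follows from the moments of $X$. This proves the claim, and we work on $\mathcal E$ from now on.

*An exact identity.* Let $W=\operatorname{diag}(M_i^{1/2})$, and define

$$g_i=M_i^{1/2}X_i'A_i^{-1}G_i,\qquad S_{ij}=M_i^{1/2}K_{ij}X_i'A_i^{-1}X_j\,\mathbf 1(j\ne i),$$

both being zero when $M_i=0$. These quantities are $\mathcal F$-measurable, and the vector of weighted residuals is $Wu-g-Su$. Therefore

$$nCV_0=|g|^2+2g'(S-W)u+u'(S'-2W)Su. \tag{A.6}$$

*The conditional mean.* Because $WS$ has zero diagonal,

$$E(CV_0\mid\mathcal F)=\frac1n\sum_iM_iX_i'A_i^{-1}(G_iG_i'+J_i)A_i^{-1}X_i.$$

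By (A.5), this equals $n^{-1}\sum_i\xi_i+o(\Lambda)\,n^{-1}\sum_i|X_i|^2$, where

$$\xi_i=M_iX_i'm^{-1}\{Btt'B'+\kappa^{q_1}\Omega R/(n\bar H)\}m^{-1}X_i.$$

The $\xi_i$ are i.i.d. and $0\le\xi_i\le C\Lambda|X_i|^2$. Their mean is $L$, since $E(XX'\mid Z)=m/\bar f$. Applying (A.2) to $\xi_i/\Lambda$ with $\psi_i=1$ gives $E(CV_0\mid\mathcal F)=L+o_p(\Lambda)$ uniformly.

*The fluctuation.* By (A.5), $|S_{ij}|\le C\tau^2\pi_{ij}$, and $\pi_{ij}\le C/N$ when $M_i>0$. The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. Lemma A.4 and (A.5) thus give

$$\|S\|\le C\tau^2,\qquad \|S\|_F^2\le C\tau^4n/N,\qquad |g|^2\le C\tau^2n\Lambda.$$

Apply (A.3) to (A.6). With probability tending to one, for all $\gamma\in\mathcal G_n$,

$$n|CV_0-E(CV_0\mid\mathcal F)|\le C\tau(\|S\|+2)(|g|+\|S\|_F)\le C\tau^5(n\Lambda)^{1/2}\le Cn^{-\epsilon/4}\,n\Lambda.$$

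This proves the first assertion.

*Nearby bandwidths.* With probability tending to one, all $|X_j|$ and $|Y_j|$ are at most $n$. Write

$$\hat\beta_{-i}=\Big(\sum_{j\ne i}\pi_{ij}X_jX_j'\Big)^{-1}\sum_{j\ne i}\pi_{ij}X_jY_j.$$

The first sum is at least $cI$ by (A.5), and the second has norm at most $n^2$. By Lemma A.4, passing to $\gamma^*$ changes each sum by $O(n^{-7})$, and hence changes $\hat\beta_{-i}$ by $O(n^{-5})$. Each residual is $O(n^3)$ and changes by $O(n^{-4})$, so $CV$ changes by $O(1/n)$. □

**Lemma A.2.** *For every $\eta>0$ there is a $\delta>0$ such that, with probability tending to one, $CV(\gamma)\ge E(Mu^2)+\delta$ for all $\gamma\in\Gamma_n$ with $|t|\ge\eta$.*

*Proof.* Put $\ell=(\log n)^{1/2}$. We show that $CV$ is infinite when $N\le\ell$, and use a law of large numbers when $N>\ell$.

*Empty windows.* The window at $z$ is $\{v:|v_s^c-z_s^c|\le\omega h_s\text{ for all }s\}$. Suppose $N\le\ell$, and round each $h_s$ up to a power of two. This enlarges the windows, keeps $N\le2^q\ell$, and leaves $O((\log n)^q)$ cases.

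In each case let $\Xi$ count the observations with $M_i>0$ whose windows contain no other observation. Fix a cube in $\{M>0\}$. By Fubini's theorem, the probability of the window at $z$, averaged over this cube, is at most $CN/n$. Jensen's inequality gives

$$E\,\Xi\ge cn(1-C\ell/n)^{n-1}=n^{1-o(1)}.$$

Each of the $2^q$ orthants of a window contains at most one isolated observation. Changing one observation therefore changes $\Xi$ by at most $2^q+1$, so $\operatorname{Var}\Xi\le Cn$ and $\Pr(\Xi=0)\le n^{-1+o(1)}$. An isolated observation has $A_i=0$. Hence, with probability tending to one, $CV(\gamma)=\infty$ for all $\gamma\in\Gamma_n$ with $N\le\ell$.

*The population criterion.* Let $\Theta=[0,\infty]^{q_1}\times[0,1]^{r_1}$, which is compact, and let $\bar{\mathcal M}$ be the projection of $\mathcal M$ on the relevant coordinates. By Fubini's theorem, the operators

$$\phi\mapsto\bar H^{-1}\int\bar K(\cdot,v)\phi(v)\,dv$$

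are uniformly bounded from $L^1$ to $L^1(\bar{\mathcal M})$. For continuous compactly supported $\phi$, the image extends continuously to $\bar\gamma\in\Theta$. Here $h_s=0$ gives no smoothing in coordinate $s$, and $h_s=\infty$ gives integration against the constant $w(0)$. By density, the extension is continuous for every $\phi\in L^1$.

For an integrable function $U$ of $(X,Y)$, write

$$\langle U\rangle(\bar z)=E[\bar K(\bar z,\bar Z)U]\,/\,E\bar K(\bar z,\bar Z).$$

By the preceding paragraph and (A.1), $\langle U\rangle$ extends to $\bar\gamma\in\Theta$, continuously for convergence in measure on $\bar{\mathcal M}$, and

$$E\big[M(Z)|\langle U\rangle(\bar Z)|\big]\le CE|U|. \tag{A.7}$$

Also $\langle XX'\rangle$ is positive definite almost everywhere on $\bar{\mathcal M}$. So $\mu=\langle XX'\rangle^{-1}\langle XY\rangle$ and $\Delta\in[0,\infty]$ are defined on all of $\Theta$.

We have $\Delta>0$ on $\Theta\setminus\{0\}$. For finite bandwidths this is (7). If $h_s=\infty$, then $\mu$ does not depend on $z_s^c$. In that case $\Delta=0$ would force $\partial\beta/\partial z_s^c=0$ on the open set $\{M>0\}$. The $s$th column of $B$ would vanish there, contradicting Lemma A.3(i).

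Now take $U=(XX',XY)$. For symmetric $A$, consider the function equal to $(y-x'A^{-1}e)^2$ when $A$ is positive definite and to zero otherwise. It is nonnegative and lower semicontinuous in $(x,y,A,e)$. It is therefore the increasing limit of bounded Lipschitz functions $\varphi_k\ge0$. The functions

$$F_k(\bar\gamma)=E\big[M(Z)\varphi_k(X,Y,\langle U\rangle(\bar Z))\big]$$

are continuous on $\Theta$ and increase to $E(Mu^2)+\Delta$. By compactness, there are $k$ and $\delta>0$ such that $F_k\ge E(Mu^2)+2\delta$ on $\{|t|\ge\eta\}$. Fix this $k$. By construction,

$$CV(\gamma)\ge\hat F(\gamma):=\frac1n\sum_iM_i\varphi_k(X_i,Y_i,\hat U_i),\qquad \hat U_i=\sum_{j\ne i}\pi_{ij}U_j.$$

It remains to show that $\hat F-F_k\to0$ in probability, uniformly on $\{\gamma\in\Gamma_n:N>\ell\}$.

*The law of large numbers.* Replace $U$ by $U\mathbf 1(|U|\le T)$. By Lemma A.4, this changes $\hat F$ by at most $Cn^{-1}\sum_j|U_j|\mathbf 1(|U_j|>T)$. By (A.7), it changes $F_k$ by at most $CE[|U|\mathbf 1(|U|>T)]$. Both bounds are free of $\gamma$ and small in mean for large $T$, so we may assume that $U$ is bounded.

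By Lemma A.4 and the uniform continuity of $F_k$ on $\Theta$, it then suffices to consider a $(1/\log n)$-net. Such a net has at most $(\log n)^C$ points.

Fix a net point and condition on $Z_i\in\mathcal M$. Put $e_i=E(D_i\mid Z_i)$, so that $e_i\ge c\ell$ by (A.1). We have

$$D_i\{\hat U_i-\langle U\rangle(\bar Z_i)\}=\sum_{j\ne i}K_{ij}\{U_j-\langle U\rangle(\bar Z_i)\}+O(1).$$

The summands are bounded by $CK_{ij}$ and are centered by (2). By Rosenthal's inequality, this sum and $D_i-e_i$ have $L^l$ norms $O(e_i^{1/2})$ for every $l$. Thus, for every $\theta>0$,

$$\Pr\big(M_i>0,\ |\hat U_i-\langle U\rangle(\bar Z_i)|>\theta\big)=O(\ell^{-l/2}).$$

Take $l$ large and sum over the net. The proportion of such indices $i$, maximized over the net, then tends to zero in mean. Hence, uniformly on the net, $\hat F$ is within $C\theta+o_p(1)$ of

$$\frac1n\sum_iM_i\varphi_k\big(X_i,Y_i,\langle U\rangle(\bar Z_i)\big).$$

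This is an average of bounded i.i.d. variables with mean $F_k$. Chebyshev's inequality and a union bound over the net finish the proof, since $\theta$ is arbitrary. □

**Lemma A.3.** *(i) $V_0>0$, $V\ge\max(V_0,c/\tilde H)$, and $Q(t)\ge c|t|^2$ for all $t\ge0$. (ii) Along any sequence of values of $\tilde\gamma$, we have $V\to V_0$ if and only if $h_s\to\infty$ for all $s>q_1$ and $\lambda_s\to1$ for all $s>r_1$.*

*Proof.* (i) Regard $\chi$ as a function of $(a_1^2,\dots,a_{q_1}^2,b)$, with minimizer $t^0$. If $V_0=0$, then $t^0/2$ would also be a minimizer. If $Q(t)=0$ for some nonzero $t\ge0$, then $Q(t^0+t)=Q(t^0)$ because $Q$ is positive semidefinite, and $t^0+t$ would also be a minimizer. Both contradict (10). Homogeneity and compactness now give $Q(t)\ge c|t|^2$.

By the Cauchy–Schwarz inequality,

$$R(\tilde z)\ge1/\Pr\{\tilde K(\tilde z,\tilde Z)>0\}\ge1,$$

so $V\ge V_0$. Since $V_0>0$, there is a cube on which $\operatorname{tr}(m^{-1}\Omega)M\tilde f\ge c$. By Fubini's theorem, the displayed probability has average at most $C\tilde H$ over that cube. Jensen's inequality gives $V\ge c/\tilde H$.

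(ii) If the parameters tend to the stated limits, then $\tilde K$ tends boundedly to a positive constant, so $R\to1$. Since $R\le C/\tilde H$ on $\mathcal M$ by (A.1), dominated convergence gives $V\to V_0$.

Conversely, suppose $V\to V_0$. Take any subsequence along which the parameters converge, allowing $h_s\to\infty$. By (i), no $h_s$ tends to zero. So $\tilde K$ converges boundedly to a continuous kernel $K^*$, and $R$ converges on $\mathcal M$ to the corresponding ratio $R^*\ge1$.

By Fatou's lemma, $R^*(\tilde z)=1$ at some $z$ with $M(z)>0$. Then $K^*(\tilde z,\tilde Z)$ has zero variance, so $K^*(\tilde z,\cdot)$ is constant on the support of $\tilde Z$. That support contains $\tilde z$, so the constant is the maximal value $w(0)^{q-q_1}$. Every component of $\tilde Z$ is nonconstant, and $w(x)<w(0)$ for $x\ne0$. Hence every limiting $h_s$ is $\infty$ and every limiting $\lambda_s$ is 1. □

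**Lemma A.4.** *For every sample and every $\gamma$, $\sum_j\pi_{ij}=1$ and $\sum_i\pi_{ij}\le C$. If $d(\gamma,\gamma^*)\le1$ and $\pi^*_{ij}$ are the weights at $\gamma^*$, then $\sum_{i,j}|\pi_{ij}-\pi_{ij}^*|\le Cn\,d(\gamma,\gamma^*)^\alpha$.*

*Proof.* The row sums equal 1 by definition. Fix $j$, and let

$$\mathcal B_j=\{z:|z_s^c-Z_{js}^c|\le3\omega h_s\text{ for all }s\}.$$

Since $w$ is continuous and $w(0)>0$, we can split $\mathcal B_j$ into at most $C$ cells such that $K\ge c$ for any two points of one cell. It suffices to give each cell fixed discrete coordinates and sides that are a small multiple of $h_s$. If $Z_i$ lies in a cell containing $k$ observations, then $D_i\ge ck$. Summing over the cells gives

$$\sum_{i:\,Z_i\in\mathcal B_j}D_i^{-1}\le C. \tag{A.8}$$

For $Z_i\notin\mathcal B_j$ we have $K_{ij}=K_{ij}^*=0$. For $Z_i\in\mathcal B_j$ we have $K_{ij}\le C$ and $|K_{ij}-K_{ij}^*|\le C\,d(\gamma,\gamma^*)^\alpha$. The column bound follows at once from (A.8). The last assertion follows from (A.8) and

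$$\sum_j|\pi_{ij}-\pi_{ij}^*|\le2D_i^{-1}\sum_j|K_{ij}-K_{ij}^*|.\qquad\square$$
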